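# Softening the Floor Destroys Global Convergence of the Multiplicative Update for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Katayama and Takahashi made the multiplicative update of Sha *et al.* for strictly convex nonnegative quadratic programming globally convergent by passing each component through $\max(\epsilon,\cdot)$. We ask which other functions, such as $u+\epsilon$ or a smooth maximum, could do the same. Among positive, locally Lipschitz functions $\varphi$ with $\varphi(u)/u\to1$ at infinity, there is none. For every other such $\varphi$, and also when $\epsilon$ is added to the denominator of the update, convergence fails on an open set of problems and initial solutions in each dimension $n\ge10$. On suitable larger problems, these variants follow any prescribed continuous vector field on a cube to any accuracy. From specially chosen initial solutions, they do so even with a Hessian arbitrarily close to the identity. In contrast, every limit point is a fixed point if $\varphi$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and the off-diagonal entries of the Hessian have one sign.

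## 1. Introduction

Multiplicative updates are a standard tool for optimization under nonnegativity constraints. The best known are those of Lee and Seung [1] for nonnegative matrix factorization (NMF), which Sha *et al.* [2] extended to convex quadratic programming (QP) with matrices of mixed signs. Such updates can be undefined or discontinuous where variables vanish, so they are usually run with a safeguard.

One safeguard is the floor $\max(\epsilon,\cdot)$, used for NMF by Gillis and Glineur [3]. Its global convergence was proved for QP by Katayama and Takahashi [4], and for many NMF updates by Takahashi and coauthors [5, 6]. Other safeguards have also been justified. Zhao and Tan [7] interpret a constant in the denominator of NMF updates as $\ell_1$ regularization. Xiao and Chen [8] prove monotonicity of a different QP update with a constant in both numerator and denominator. For gradient projection with a small step on a strictly convex QP problem, the choice is immaterial to convergence, since any nonexpansive substitute for the projection gives a contraction. One might therefore expect that any reasonable safeguard could replace the floor in [4].

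In this paper, we show that this is false. Within a broad class of componentwise safeguards, only the floor preserves convergence, and every other member can imitate arbitrary dynamics on strictly convex problems. We also show that the common safeguards behave well when the off-diagonal entries have one sign, which includes the Lee–Seung update for least squares.

Universality theorems of this kind go back to Smale [9]. Andrade *et al.* [10] proved a finite-time version for replicator dynamics, in which the payoff matrix may be arbitrary. Our matrix must be symmetric and positive definite. Loss of convergence under a change of the update rule is known for selection with mutation [11] and for multiplicative weights in congestion games [12]. We know of no earlier classification of safeguards.

## 2. Modified Update Proposed by Katayama and Takahashi

By a *problem* of size $n$ we mean

$$\text{minimize } F(\mathbf v)=\tfrac12\mathbf v^{\mathrm T}\mathbf A\mathbf v+\mathbf b^{\mathrm T}\mathbf v\quad\text{subject to }\mathbf v\ge\mathbf 0, \tag{1}$$

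where $\mathbf A\in\mathbb R^{n\times n}$ is symmetric positive definite and $\mathbf b\in\mathbb R^n$. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathbf A^+$ and $\mathbf A^-$ be the entrywise positive and negative parts of $\mathbf A$. For $\mathbf v>\mathbf 0$, put $a_i=(\mathbf A^+\mathbf v)_i$ and $c_i=(\mathbf A^-\mathbf v)_i$. The update of Sha *et al.* is

$$M_i(\mathbf v)=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}\,v_i . \tag{2}$$

Equivalently, $M_i(\mathbf v)$ is the largest root $u$ of

$$(a_i/v_i)u^2+b_iu-c_iv_i=0. \tag{3}$$

**Theorem 1 ([4, Theorem 2 and Lemma 5])** For every problem, every $\epsilon>0$ and every $\mathbf v^0\ge\epsilon\mathbf 1$, the sequence defined by $v_i^{k+1}=\max(\epsilon,M_i(\mathbf v^k))$ is bounded, and its only limit point is the minimizer of $F$ over $\mathbf v\ge\epsilon\mathbf 1$.

The whole sequence therefore converges. The same holds for every $\mathbf v^0>\mathbf 0$, because $\mathbf v^1\ge\epsilon\mathbf 1$.

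## 3. Soft Updates and Their Dynamics

**Definition 1** A *safeguard* is a locally Lipschitz function $\varphi:[0,\infty)\to(0,\infty)$ such that $\varphi(u)/u\to1$ as $u\to\infty$. It is *soft* if it is not of the form $\max(\epsilon,\cdot)$.

Examples of soft safeguards are $u+\epsilon$, $\sqrt{u^2+\epsilon^2}$ and $\epsilon\log(1+e^{u/\epsilon})$. A safeguard defines the update

$$T_i(\mathbf v)=\varphi(M_i(\mathbf v)). \tag{4}$$

We also consider the usual protection against division by zero,

$$T_i(\mathbf v)=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2(a_i+\epsilon)}\,v_i=\frac{a_i}{a_i+\epsilon}M_i(\mathbf v). \tag{5}$$

A *soft update* is either (4) with a soft safeguard or (5) with $\epsilon>0$. We write $\mathbf v^{k+1}=T(\mathbf v^k)$. In the following theorems, the soft update is fixed first and the problems depend on it.

**Theorem 2** Every soft update has the following properties.

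(a) For each $n\ge10$, there is a nonempty open set of triples $(\mathbf A,\mathbf b,\mathbf v^0)$ of size $n$ for which $\{\mathbf v^k\}$ stays in a compact subset of $(0,\infty)^n$ and none of its limit points is a fixed point of $T$.

(b) For each $\gamma>0$, there is a triple of some size with this behavior and with $\|\mathbf A-\mathbf I\|\le\gamma$.

Consequently, for a safeguard $\varphi$, the update (4) converges for all problems and all positive initial solutions if and only if $\varphi=\max(\epsilon,\cdot)$ for some $\epsilon>0$.

To describe how far the failure goes, let $Q=[1,2]^m$ and let $\mathbf f:Q\to\mathbb R^m$ be continuous. We observe the iterates through a map $\mathbf z$ with components

$$z_i(\mathbf v)=\Lambda^{-1}\sqrt{v_{\alpha_i}v_{\beta_i}},\qquad i=1,\dots,m,$$

where $\Lambda>0$ is a scale and $\alpha_i,\beta_i$ are fixed, possibly equal, indices.

**Definition 2** The map $T$ *follows $\mathbf f$ with accuracy $\gamma$* on a compact set $\Omega\subset(0,\infty)^n$ if, for some such $\mathbf z$ and some $h\in(0,\gamma]$:

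(i) $\mathbf z$ maps $\Omega$ onto $Q$ and has a continuous right inverse $Q\to\Omega$;

(ii) if $\mathbf v\in\Omega$ and $\mathbf z(T(\mathbf v))\in Q$, then $T(\mathbf v)\in\Omega$;

(iii) $\|\mathbf z(T(\mathbf v))-\mathbf z(\mathbf v)-h\mathbf f(\mathbf z(\mathbf v))\|\le\gamma h$ for all $\mathbf v\in\Omega$.

Thus, for $\mathbf v^0\in\Omega$, the points $\mathbf z^k=\mathbf z(\mathbf v^k)$ satisfy

$$\|\mathbf z^{k+1}-\mathbf z^k-h\mathbf f(\mathbf z^k)\|\le\gamma h \tag{6}$$

for as long as they remain in $Q$. If $\mathbf f$ is Lipschitz, the standard error estimate for Euler's method applies. On a fixed time interval, the polygon through the $\mathbf z^k$ then stays within $O(\gamma)$ of the solution of $\dot{\mathbf z}=\mathbf f(\mathbf z)$, provided that this solution keeps away from the boundary of $Q$.

**Theorem 3** Fix a soft update, a continuous $\mathbf f:Q\to\mathbb R^m$ and $\gamma>0$.

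(a) For all problems in some nonempty open set, $T$ follows $\mathbf f$ with accuracy $\gamma$ on a common set $\Omega$ with nonempty interior.

(b) For some problem with $\|\mathbf A-\mathbf I\|\le\gamma$, $T$ follows $\mathbf f$ with accuracy $\gamma$ on some set $\Omega$.

In part (b) of both theorems, our initial solutions are constant on blocks of coordinates, and we do not claim that they fill an open set. For (4), the scale $\Lambda$ can be taken arbitrarily large, so the oscillations are not confined to variables near the floor.

Theorems 2 and 3 are proved in the next section. We first deduce that the iterates can be chaotic, using Branicky's method of iterating a map with two alternating variables [13].

**Corollary 1** For every soft update there are a problem and a map $\mathbf z$, with $m=4$, having the following property. For any infinite sequence of signs, there is a positive initial solution such that the polygon through $(z_1^k,z_2^k)$ circles $(3/2,3/2)$ forever, and at the ends of successive turns $z_3-3/2$ has the prescribed signs and modulus at least $1/12$.

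*Proof:* Rescale $Q$ to $[-3,3]^4$, with coordinates $(r\cos\alpha,r\sin\alpha,\xi,\eta)$. Apply Theorem 3 to the Lipschitz field

$$\begin{aligned}\dot r&=r(1-r^2),& \dot\eta&=5\max(r\sin\alpha,0)\,(2\cos2\pi\xi-\eta),\\ \dot\alpha&=1,& \dot\xi&=5\max(-r\sin\alpha,0)\,(\eta-\xi).\end{aligned}$$

The region $|r-1|\le1/2$, $|\xi|,|\eta|\le5/2$ is forward invariant. Consider a solution starting there with $\alpha=0$ and $\xi=\xi_0$. The variable $\xi$ is frozen during the first half turn, and $\eta$ during the second. After one turn, $|r-1|<1/2$, and both $\xi$ and $\eta$ are within $10e^{-5}$ of $2\cos2\pi\xi_0$.

For small $\gamma$, the polygon therefore returns to this region after every turn, and its angle increases strictly. Start at $(1,0,\xi_0,0)$ with $\xi_0\in[-1,1]$, using the right inverse in (i). The value $\xi_l$ after $l$ turns is continuous in $\xi_0$, and $|\xi_{l+1}-2\cos2\pi\xi_l|\le1/2$.

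Suppose that $\xi_l$ takes all values in $[-1,1]$ on a compact interval of initial values. It maps some compact subinterval onto whichever of $[-1,-1/2]$ and $[1/2,1]$ we choose. On that subinterval, $\xi_{l+1}$ again takes all values in $[-1,1]$. Any common point of the resulting nested intervals gives the required initial solution. □

## 4. Proofs of Theorems 2 and 3

Suppose that a variable receives the same input $t$ through $\mathbf A^+$ and through $\mathbf A^-$. The input cancels in the gradient, but it shortens the step. A soft update adds a bias at every step, so the equilibrium of the variable depends on $t$. We use such variables as the hidden units of a neural network that drives the remaining variables.

Consider a variable $y$ with diagonal entry $1$, linear coefficient $-s<0$, and with $a=y+t$ and $c=t'$. Let $U(y,t,t')$ be the positive root of

$$(1+t/y)u^2-su-t'y=0. \tag{7}$$

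The next value of $y$ is $R(y,t,t')=\varphi(U)$ under (4), and $R(y,t,t')=U\,(y+t)/(y+t+\epsilon)$ under (5).

**Lemma 1** For every soft update there are $s,\tau>0$ and a compact interval $Y\subset(0,\infty)$ with the following properties.

(a) On $Y\times[0,\tau]^2$, the function $R$ is Lipschitz, is $\frac12$-Lipschitz in $y$, and takes values in the interior of $Y$.

(b) The unique solution $y=\sigma(t)\in Y$ of $y=R(y,t,t)$ is Lipschitz on $[0,\tau]$ and is not a polynomial.

*Proof:* Existence, uniqueness and Lipschitz continuity of $\sigma$ follow from (a).

For (5), take $s=4\epsilon$ and $Y=[2\epsilon,4\epsilon]$. The function $R(y,0,0)=4\epsilon y/(y+\epsilon)$ maps $Y$ into its interior, with derivative in $(0,4/9]$. Since $R$ is smooth, (a) holds for small $\tau$. With $a(t)=\sigma(t)+t$, equation (7) becomes $(a+\epsilon)(a-3\epsilon)=ta$, that is,

$$a\,(a-2\epsilon-t)=3\epsilon^2 .$$

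If $a$ were a polynomial, both factors would be constant, which is impossible.

For (4), we proceed in three steps.

*Step 1: Choice of an interval.* The open set $\{u>0:\varphi(u)\ne u\}$ has a component $J$ on which $\varphi$ is not constant. Indeed, $\varphi$ cannot be constant on an unbounded component, nor on a component whose two endpoints are fixed by $\varphi$. If it were constant on every component, the only component would thus be some $(0,\epsilon)$, and $\varphi$ would equal $\max(\epsilon,\cdot)$.

Put $\omega(u)=\varphi(u)/u$ and $\kappa=\omega-1/\omega$. On $J$, the function $\kappa$ is nonzero and has constant sign. Also, $\omega$ is not constant on $J$, because it tends to $1$ at the right end of $J$.

For $s\in J$, take $Y=[\varphi(s)/2,2\varphi(s)]$. The function $U$ is analytic and $U(y,0,0)=s$, so $U-s$ and $\partial U/\partial y$ are $O(\tau)$. Hence (a) holds for small $\tau$, with $U$ in a compact subinterval of $J$. This is uniform for $s$ in a compact subinterval of $J$.

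Regard $\sigma$, $u=U(\sigma,t,t)$ and $w=\omega(u)$ as functions of $(t,s)$. Since $\sigma=\varphi(u)=wu$, equation (7) gives

$$u=s+t\kappa(u),\qquad \sigma=sw+t(w^2-1). \tag{8}$$

Suppose, for a contradiction, that $\sigma(\cdot,s)$ is a polynomial for all these choices of $s$ and $\tau$.

*Step 2: $\varphi$ is analytic on $J$.* For fixed $s$, the function $u(t)=U(\sigma(t),t,t)$ is analytic on $(0,\tau)$. By (8), $t=(u-s)/\kappa(u)$ is a Lipschitz function of $u$. So $u(t)$ is injective with nonvanishing derivative, and $\varphi=\sigma\circ u^{-1}$ is analytic strictly between $s$ and $u(\tau,s)$. This interval always lies on the same side of $s$. Its length $\tau|\kappa(u(\tau,s))|$ is bounded below locally uniformly in $s$. These intervals therefore cover $J$.

*Step 3: A degree count.* Both $\varphi$ and $\omega$ are analytic and nonconstant on $J$, so we can choose $s_0$ with $\varphi'(s_0)\omega'(s_0)\ne0$. By (8) and the implicit function theorem, $u,\sigma,w$ extend analytically to a rectangle around $(0,s_0)$, and $u_t=\kappa(u)u_s$ there. Hence

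$$\sigma_t=\kappa(u)\sigma_s,\qquad ww_t=(w^2-1)w_s. \tag{9}$$

Shrink the rectangle so that $\sigma_s(0,s)=\varphi'(s)\ne0$ on it.

Some degree $d$ of $\sigma(\cdot,s)$ occurs for uncountably many $s$. By analyticity, $\partial_t^{d+1}\sigma=0$ on the whole rectangle, so $\sigma_s$ is also a polynomial in $t$. It follows in turn that $\kappa(u)=\sigma_t/\sigma_s$, $u=s+t\kappa(u)$ and $w=\sigma/u$ are rational in $t$.

The function $w$ is finite at $t=0$. By (8), a complex pole of $w$ elsewhere would be a pole of $\sigma$. Thus $w$ is a polynomial in $t$, of degree at most $d$ by (8), and so is $w_s$.

At $s=s_0$ we have $w_t(0,s_0)=\kappa(s_0)\omega'(s_0)\ne0$, so $w$ has degree $l\ge1$. In the second equation of (9), the left side has degree $2l-1$, while the right side is zero or has degree at least $2l$. This is a contradiction. □

We now fix $s,\tau,Y,\sigma$ as in Lemma 1. Call $\mathbf q=(q_0,\dots,q_m)$ *admissible* if its entries are positive and $q_0+2\sum_{i\ge1}q_i<\tau$. Write $\langle\mathbf q,\mathbf z\rangle=q_0+\sum_{i\ge1}q_iz_i$. Let $\mathcal N_p$ be the uniform closure on $Q$ of the fields

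$$\mathbf g(\mathbf z)=\sum_{j=1}^p\mathbf e_j\,\sigma(\langle\mathbf q_j,\mathbf z\rangle),\qquad \mathbf e_j\in\mathbb R^m,\ \ \mathbf q_j\text{ admissible}. \tag{10}$$

The next lemma is the approximation theorem of Leshno *et al.* [14]. We repeat their smoothing argument because our weights are restricted.

**Lemma 2** The set $\bigcup_p\mathcal N_p$ is dense in $C(Q,\mathbb R^m)$.

*Proof:* Since $\sigma$ is not a polynomial, for each $l\ge0$ there is $\chi_l\in C_c^\infty(0,\tau)$ with $\int\sigma\chi_l^{(l)}\ne0$. The function

$$\psi_l(\xi)=\int\sigma(t+\xi)\chi_l(t)\,dt$$

is smooth near $0$, and $\psi_l^{(l)}(0)\ne0$.

Let $\nu$ be a signed measure on $Q$ that annihilates $\sigma(\langle\mathbf q,\cdot\rangle)$ for all admissible $\mathbf q$. Then $\int\psi_l(q_1z_1+\dots+q_mz_m)\,d\nu=0$ for all small positive $q_1,\dots,q_m$. Taking partial derivatives of order $l$ and letting the $q_i$ tend to zero shows that all moments of $\nu$ of order $l$ vanish. Hence $\nu=0$. The Hahn–Banach theorem, applied to each component, completes the proof. □

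**Lemma 3** For $m=2$, there are $\mathbf f\in\mathcal N_4$ and an open annulus in $Q$ such that the following holds for all small $\gamma$ and all $h\in(0,\gamma]$. Any sequence that starts in the annulus and satisfies (6) while in $Q$ stays in $Q$ forever, and $\inf_k\|\mathbf z^{k+1}-\mathbf z^k\|>0$.

*Proof:* Since $\mathcal N_p$ is closed, we may use limits of admissible vectors in (10). The nonconstant Lipschitz function $\sigma$ has a nonzero derivative at some $t_1\in(0,\tau)$. As $\lambda\downarrow0$,

$$\bigl(\sigma(t_1+\lambda z_i)-\sigma(t_1)\bigr)/\lambda\to\sigma'(t_1)z_i$$

uniformly on $Q$. Also $\sigma(t_1)>0$. Thus $\mathcal N_3$ contains all affine fields.

Put $(\xi,\eta)=\mathbf z-(3/2,3/2)$. Fix $\lambda>0$ so small that $(t-3\lambda/2,\lambda,0)$ is a limit of admissible vectors for all $t$ in the support of $\chi_3$. Define

$$\rho_t(r)=\int_0^{2\pi}\sigma(t+\lambda r\cos\alpha)\cos\alpha\,d\alpha .$$

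The Taylor coefficient of $r^3$ in $\int\rho_t(r)\chi_3(t)\,dt$ is $\pi\lambda^3\psi_3'''(0)/8\ne0$. So, for some such $t$, the ratio $\rho_t(r)/r$ takes different values at two radii $0<r_1<r_2\le1/4$. We can then choose a sign and a constant $c$ such that

$$\mu(\xi)=\pm\bigl(\sigma(t+\lambda\xi)-c\xi\bigr),\qquad \rho(r)=\int_0^{2\pi}\mu(r\cos\alpha)\cos\alpha\,d\alpha$$

satisfy $\rho(r_1)>0>\rho(r_2)$.

Take $\mathbf f=(-\eta+\delta\mu(\xi),\ \xi)\in\mathcal N_4$. In polar coordinates, $\dot r=\delta\mu(r\cos\alpha)\cos\alpha$ and $\dot\alpha=1+O(\delta)$ for $r\ge r_1/2$. A solution with $r(0)\in[r_1,r_2]$ changes its radius by $O(\delta)$ during $[0,2\pi]$. Since $\mu$ is Lipschitz,

$$r(2\pi)=r(0)+\delta\rho(r(0))+O(\delta^2).$$

For a small fixed $\delta>0$, the time-$2\pi$ map therefore sends the closed annulus $r_1\le r\le r_2$ into its interior. We may also assume that $\mathbf f\ne\mathbf 0$ for $r_1/2\le r\le1/3$.

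By the error estimate for Euler's method, for small $\gamma$ the sequence returns to the annulus every $\lfloor2\pi/h\rfloor$ steps and satisfies $r_1/2\le r\le1/3$ in between. The lower bound on the step lengths follows from (6). □

**Lemma 4** Theorem 3(a) holds for every field $\mathbf g$ of the form (10), with $n=2m+2+p$. Moreover, the right inverse in (i) maps the interior of $Q$ into the interior of $\Omega$.

*Proof:* *Step 1: The problem.* We use variables $x_0,\dots,x_m$, $x_0',\dots,x_m'$ and $y_1,\dots,y_p$. Put $e_{j0}=0$, and let $\theta>0$ be so small that all $q_{ji}-\theta^2e_{ji}$ are positive. Implied constants below do not depend on $\theta$. Up to an additive constant, let

$$\begin{aligned}\hat F={}&\frac1{2\theta}\Bigl[(x_0-1)^2+(x_0'-1)^2+\sum_{i=1}^m(x_i-x_i')^2\Bigr]+\frac{\theta^3}2\sum_{i=1}^m(x_i^2+x_i'^2)\\&+\sum_{j=1}^p\Bigl[\tfrac12y_j^2-sy_j+y_j(t_j-t_j')\Bigr],\end{aligned}$$

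where

$$t_j=\sum_{i=0}^m(q_{ji}-\theta^2e_{ji})x_i,\qquad t_j'=\sum_{i=0}^mq_{ji}x_i' .$$

Denote its data by $(\hat{\mathbf A},\hat{\mathbf b})$. Minimizing the quadratic form of $\hat{\mathbf A}$ over $\mathbf y$ contributes $-\sum_j(t_j-t_j')^2$. The resulting Schur complement is at least

$$\Bigl(\frac1{2\theta}-O(1)\Bigr)\|\mathbf x-\mathbf x'\|^2+\frac{(x_0+x_0')^2}{2\theta}+\bigl(\theta^3-O(\theta^4)\bigr)\sum_{i=1}^mx_i^2 .$$

Hence $\hat{\mathbf A}$ is positive definite for small $\theta$.

*Step 2: An idealized update.* Let $\hat T$ apply (2) to $\mathbf x,\mathbf x'$ and the soft update to $\mathbf y$. A superscript $+$ on a variable denotes its value after one step. Put $z_0=1$ and $z_i=\sqrt{x_ix_i'}$ for $i\ge1$. Let $\hat\Omega$ be the compact set of positive vectors with $\mathbf z\in Q$ and

$$|x_i-z_i|,\ |x_i'-z_i|\le\theta^{1/2},\qquad |y_j-\sigma(\langle\mathbf q_j,\mathbf z\rangle)|\le\theta^{1/4} \tag{11}$$

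for $0\le i\le m$ and $1\le j\le p$. For small $\theta$, on $\hat\Omega$ we have $y_j\in Y$. Also, $t_j$ and $t_j'$ equal $\langle\mathbf q_j,\mathbf z\rangle+O(\theta^{1/2})$ and lie in $[0,\tau]$.

Put $H_i=\sum_jq_{ji}y_j$ and $E_i=\sum_je_{ji}y_j$. Then $H_i=O(1)$, and $E_i=g_i(\mathbf z)+O(\theta^{1/4})$ for $i\ge1$. For such $i$, the linear coefficients of $x_i$ and $x_i'$ vanish, so (3) gives

$$(x_i^+)^2=\frac{z_i^2\,x_i}{(1+\theta^4)x_i+\theta H_i-\theta^3E_i},\qquad (x_i'^+)^2=\frac{z_i^2\,(x_i+\theta H_i)}{(1+\theta^4)x_i}.$$

Both new values are $z_i+O(\theta)$. In the product, the effects of $\theta H_i$ cancel:

$$(z_i^+)^4=z_i^4\bigl(1+\theta^3E_i/x_i+O(\theta^4)\bigr).$$

With $h=\theta^3/4$, this gives

$$\mathbf z^+=\mathbf z+h\bigl(\mathbf g(\mathbf z)+O(\theta^{1/4})\bigr). \tag{12}$$

Next, $x_0^+=x_0/(x_0+\theta H_0)$ and $x_0'^+=\frac12\bigl(1+\sqrt{1+4\theta H_0x_0'}\bigr)$ are both $1+O(\theta)$. Finally, $y_j^+=R(y_j,t_j,t_j')$, so Lemma 1 and (12) give

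$$|y_j^+-\sigma(\langle\mathbf q_j,\mathbf z^+\rangle)|\le\tfrac12\theta^{1/4}+O(\theta^{1/2}). \tag{13}$$

Fix $\theta$ so small that $h\le\gamma$, the image of $\hat\Omega$ satisfies (11) strictly, and condition (iii) holds strictly. By compactness, (ii) and (iii) then hold for every map that is uniformly close enough to $\hat T$ on $\hat\Omega$. The required right inverse is given by $x_i=x_i'=z_i$ and $y_j=\sigma(\langle\mathbf q_j,\mathbf z\rangle)$.

*Step 3: Rescaling.* Let $\mathbf D$ be diagonal, with entries $\Lambda$ for $\mathbf x,\mathbf x'$ and $1$ for $\mathbf y$. Put

$$\mathbf A=\mathbf D^{-1}\hat{\mathbf A}\mathbf D^{-1},\qquad\mathbf b=\mathbf D^{-1}\hat{\mathbf b},\qquad\Omega=\mathbf D\hat\Omega .$$

At $\mathbf v=\mathbf D\hat{\mathbf v}$, each of $a_i,b_i,c_i$ is divided by $D_{ii}$, which leaves the factor in (2) unchanged. Thus $\mathbf D^{-1}T(\mathbf D\hat{\mathbf v})$ agrees with $\hat T(\hat{\mathbf v})$ in the $\mathbf y$ components. Any other component $u$ of $\hat T(\hat{\mathbf v})$ is replaced by $\varphi(\Lambda u)/\Lambda$ under (4), and by $u\hat a_i/(\hat a_i+\Lambda\epsilon)$ under (5). These tend to $u$ uniformly on $\hat\Omega$ as $\Lambda\to\infty$ and $\Lambda\to0$, respectively.

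Hence $T$ follows $\mathbf g$ for a suitable $\Lambda$. Since $T(\mathbf v)$ is jointly continuous in $(\mathbf A,\mathbf b,\mathbf v)$, the same holds for all nearby problems, with the same $\Omega$, $\mathbf z$ and $h$. □

**Lemma 5** Theorem 3(b) holds for every field $\mathbf g$ of the form (10).

*Proof:* We may assume $\gamma<1$.

*Step 1: An overlapping splitting.* We temporarily allow $a_i=(\hat{\mathbf P}\mathbf v)_i$ and $c_i=(\hat{\mathbf N}\mathbf v)_i$, where $\hat{\mathbf P},\hat{\mathbf N}$ are symmetric nonnegative matrices whose supports may overlap. The variables are $x_0,\dots,x_m,y_1,\dots,y_p$. Up to symmetry, the nonzero entries are

$$\begin{gathered}\hat P_{x_0x_0}=\theta^{-1},\qquad \hat P_{x_ix_i}=\theta^{-1}+\theta^3,\qquad \hat N_{x_ix_i}=\theta^{-1}\quad(i\ge1),\\ \hat P_{y_jy_j}=1,\qquad \hat P_{y_jx_i}=q_{ji}-\theta^2e_{ji},\qquad \hat N_{y_jx_i}=q_{ji}\quad(i\ge0).\end{gathered}$$

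The linear coefficients $\hat{\mathbf b}$ are $-\theta^{-1}$ for $x_0$, zero for the other $x_i$, and $-s$ for $y_j$.

Put $z_0=1$ and $z_i=x_i$ for $i\ge1$. Define $\hat T$, $\hat\Omega$, $H_i$ and $E_i$ as before, omitting $\mathbf x'$. By (3), $x_0^+=1+O(\theta)$ and

$$(x_i^+)^2=\frac{x_i^2\,(x_i+\theta H_i)}{(1+\theta^4)x_i+\theta H_i-\theta^3E_i}\qquad(i\ge1).$$

So (12) holds with $h=\theta^3/2$. Both inputs of $y_j$ are again $\langle\mathbf q_j,\mathbf z\rangle+O(\theta^{1/2})$, so (13) holds too. As before, for small $\theta$, every map close enough to $\hat T$ follows $\mathbf g$ on $\hat\Omega$.

Rescale by $\mathbf D$ as in Lemma 4 to obtain $\mathbf P,\mathbf N$ and $\tilde{\mathbf b}=\mathbf D^{-1}\hat{\mathbf b}$. Let $\boldsymbol\Delta$ be the diagonal part of $\mathbf P-\mathbf N$. Its entries are $\theta^{-1}\Lambda^{-2}$ for $x_0$, $\theta^3\Lambda^{-2}$ for the other $x_i$, and $1$ for $y_j$. The matrix $\mathbf P'=\mathbf P-\boldsymbol\Delta$ is nonnegative. The only nonzero entries of

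$$\mathbf B=\boldsymbol\Delta^{-1/2}(\mathbf P'-\mathbf N)\boldsymbol\Delta^{-1/2}$$

are the numbers $-\theta^{1/2}e_{ji}$. Fix a small rational $\theta$ for which also $\|\mathbf B\|\le\gamma/2$, and let $\Lambda$ be a large integer.

*Step 2: Separating the supports.* From now on, $i$ and $j$ range over all $m+1+p$ variables. For an integer $d$, let

$$\mathbf S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(2\mathbf I_4-\mathbf 1\mathbf 1^{\mathrm T})^{\otimes d}.$$

This symmetric matrix has order $L=2\cdot4^d$, entries $\pm1$, unit diagonal, zero row sums and norm $2^{-d}L$.

Choose an integer $C>0$ such that every $n_i=C\Delta_{ii}$ is a multiple of $L$. Replace variable $i$ by a block of $n_i$ copies. Give each copy $\alpha$ a label $\ell(\alpha)\in\{1,\dots,L\}$, using all labels equally often in each block. For $\alpha$ in block $i$ and $\beta$ in block $j$, put

$$A_{\alpha\beta}=I_{\alpha\beta}+\frac{(P'_{ij}-N_{ij})+(P'_{ij}+N_{ij})S_{\ell(\alpha)\ell(\beta)}}{C\Delta_{ii}\Delta_{jj}},\qquad b_\alpha=\frac{\tilde b_i}{\Delta_{ii}}. \tag{14}$$

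For fixed $\alpha$, the numerator equals $2P'_{ij}$ for half of the $\beta$ in block $j$, including $\beta=\alpha$ when $j=i$. It equals $-2N_{ij}$ for the other half. At a vector with constant value $v_i$ on each block $i$, we therefore have

$$a_\alpha=(\mathbf P\mathbf v)_i/\Delta_{ii},\qquad c_\alpha=(\mathbf N\mathbf v)_i/\Delta_{ii}.$$

So $T$ preserves block-constant vectors, and on them the factor in (2) is the factor of Step 1.

On the $y$ blocks we have $\Delta_{ii}=1$, so $T$ agrees with $\hat T$ exactly. On the $x$ blocks, both $M_\alpha$ and $a_\alpha$ are at least a constant times $\Lambda$. The relative change caused by (4) or (5) there tends to zero as $\Lambda\to\infty$, independently of $d$ and $C$. For large $\Lambda$, the map $T$ thus follows $\mathbf g$ on the block-constant copy of $\mathbf D\hat\Omega$.

Finally, the first term of the numerator in (14) contributes a matrix of norm $\|\mathbf B\|$. The $(i,j)$ block contributed by the second term has norm $2^{-d}(P'_{ij}+N_{ij})/\sqrt{\Delta_{ii}\Delta_{jj}}$. The number of blocks is fixed, so $\|\mathbf A-\mathbf I\|\le\gamma$ for large $d$. In particular, $\mathbf A$ is positive definite. □

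We can now complete the proofs. By Lemma 2, any continuous $\mathbf f$ is within $\gamma/2$ of a field (10). Applying Lemmas 4 and 5 with accuracy $\gamma/2$ proves Theorem 3.

For Theorem 2, take $\mathbf f$ from Lemma 3. It belongs to $\mathcal N_p$ for every $p\ge4$, so Lemma 4 provides every size $n=6+p\ge10$. The interior points of $\Omega$ that $\mathbf z$ maps into the annulus form a nonempty open set. From any of them, the sequence stays in $\Omega$, and $\|\mathbf z(T(\mathbf v^k))-\mathbf z(\mathbf v^k)\|$ is bounded away from zero. By continuity, no limit point is fixed, and in particular the sequence does not converge. This proves (a). The same argument with Lemma 5 proves (b). The last assertion follows from (a) and Theorem 1. □

## 5. Matrices with Off-Diagonal Entries of One Sign

Our examples use positive and negative off-diagonal entries in the same row. The next theorem applies to all three safeguards listed after Definition 1, and shows that both signs are needed for them to behave as in Theorem 2.

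**Theorem 4** Let $\varphi$ be a nondecreasing safeguard, and let $\{\mathbf v^k\}$ be generated by (4) from $\mathbf v^0>\mathbf 0$.

(a) If $\mathbf A$ has no negative entry and $\omega(u)=\varphi(u)/u$ is nonincreasing, then $T$ has a unique fixed point and $\{\mathbf v^k\}$ converges to it.

(b) If $\mathbf A$ has no positive off-diagonal entry, then $\{\mathbf v^k\}$ is bounded and all its limit points are fixed points of $T$.

*Proof:* Write $\mathbf u^k=M(\mathbf v^k)$ and $\mathbf d=\mathbf v^{k+1}-\mathbf v^k$, and evaluate $a_i,c_i$ at $\mathbf v^k$. We consider $k\ge1$, so that $\mathbf v^k\ge\varphi(0)\mathbf 1$.

(a) If $b_i\ge0$, then $v_i^k=\varphi(0)$ and $d_i=0$. Otherwise $u_i^k=|b_i|v_i^k/a_i\le|b_i|/A_{ii}$. Hence $\{\mathbf v^k\}$ is bounded, and these $u_i^k$ lie in a compact subset of $(0,\infty)$. Put

$$\Psi(u)=\int_1^u\omega\varphi',\qquad V_k=\tfrac12(\mathbf v^k)^{\mathrm T}\mathbf A\mathbf v^k-\sum_{b_i<0}|b_i|\Psi(u_i^{k-1}).$$

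For $b_i<0$, monotonicity of $\omega$ and $\varphi$ gives

$$|b_i|\bigl(\Psi(u_i^k)-\Psi(u_i^{k-1})\bigr)\ge|b_i|\omega(u_i^k)d_i=a_id_i+a_id_i^2/v_i^k .$$

The Lee–Seung inequality $\mathbf d^{\mathrm T}\mathbf A\mathbf d\le\sum_ia_id_i^2/v_i^k$ [1] now yields

$$V_{k+1}-V_k\le-\tfrac12\sum_ia_id_i^2/v_i^k\le-\tfrac12\sum_iA_{ii}d_i^2 .$$

Since $V_k$ is bounded, $\mathbf d\to\mathbf 0$, and every limit point is fixed.

At a fixed point, $(\mathbf A\mathbf v)_i=|b_i|\omega(u_i)$ whenever $b_i<0$. Any two fixed points $\mathbf v,\tilde{\mathbf v}$ thus satisfy

$$(\mathbf v-\tilde{\mathbf v})^{\mathrm T}\mathbf A(\mathbf v-\tilde{\mathbf v})=\sum_{b_i<0}|b_i|\bigl(\omega(u_i)-\omega(\tilde u_i)\bigr)\bigl(\varphi(u_i)-\varphi(\tilde u_i)\bigr)\le0,$$

so they coincide.

(b) Put $p_i(u)=A_{ii}u^2+b_iu$. By (3), $p_i(u_i^k)=c_iv_i^k$ with $u_i^k\ge\max(0,-b_i/A_{ii})$, and $p_i$ is strictly increasing in this range. Hence $T$ preserves the componentwise order.

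Since $\mathbf A$ is a nonsingular M-matrix, there is $\mathbf w>\mathbf 0$ with $\mathbf A\mathbf w>\mathbf 0$. As $\lambda\to\infty$,

$$T_i(\lambda\mathbf w)/\lambda\to\sqrt{w_i(\mathbf A^-\mathbf w)_i/A_{ii}}<w_i .$$

So $\mathbf v^k\le\lambda\mathbf w$ for all $k$ if $\lambda$ is large. Now put

$$V_k=-\tfrac12(\mathbf v^k)^{\mathrm T}\mathbf A^-\mathbf v^k+\sum_i\int_0^{u_i^{k-1}}p_i\,\frac{\varphi'}{\varphi}.$$

Apply $x\ge1+\log x$ to the ratios $v_i^{k+1}v_j^{k+1}/(v_i^kv_j^k)$. This bounds the increment of the first term by $-\sum_ip_i(u_i^k)\log(v_i^{k+1}/v_i^k)$. Therefore

$$V_k-V_{k+1}\ge\sum_i\int_{u_i^{k-1}}^{u_i^k}\bigl(p_i(u_i^k)-p_i(x)\bigr)\frac{\varphi'(x)}{\varphi(x)}\,dx .$$

Each integral is nonnegative and continuous in its endpoints, and it vanishes only if $\varphi(u_i^{k-1})=\varphi(u_i^k)$. Since $V_k$ and $\mathbf u^k$ are bounded, $\mathbf d\to\mathbf 0$, and every limit point is fixed. □

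For matrices of mixed signs, smoothness can still be obtained by changing the update inside the square root. Replacing $c_i$ by $c_i+\epsilon/v_i$ in (2) amounts to adding the familiar barrier $-\epsilon\sum_i\log u_i$ to the auxiliary function of [2]. The resulting map is smooth on $(0,\infty)^n$. It strictly decreases $F(\mathbf v)-\epsilon\sum_i\log v_i$ except at the minimizer of this function, whose level sets are compact in $(0,\infty)^n$. The argument of [4] therefore gives convergence to that minimizer.

## 6. Conclusion

We have shown that $\max(\epsilon,\cdot)$ is the only safeguard, in the sense of Definition 1, under which the update of Sha *et al.* converges on all strictly convex problems. Every other safeguard, and the constant in the denominator, fails on an open set of problems with ten variables and can imitate any continuous vector field on a cube in higher dimensions. These are worst-case results, and they do not say how often the failure occurs in applications. It remains to find the smallest dimension in which it occurs, and to decide whether the examples near the identity can be given open sets of initial solutions.
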